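\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\allowdisplaybreaks
\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\mt}[1]{\mathit{#1}}
\newcommand{\fail}{\kw{fail}}
\newcommand{\nil}{\kw{nil}}
\newcommand{\coin}{\kw{coin}}
\newcommand{\unit}{\kw{unit}}
\newcommand{\bool}{\kw{bool}}
\newcommand{\ctr}{\kw{ctr}}
\newcommand{\Let}[1]{\kw{let}\ #1\ \kw{in}\ }
\newcommand{\If}[2]{\kw{if}\ #1\ \kw{then}\ #2\ \kw{else}\ }
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\rk}{\mathrm{rk}}

\begin{document}
\title{Bounded Is Harder than Unbounded:\\ Model Checking Higher-Order Boolean Programs of Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounded Is Harder than Unbounded at Fixed Width}
\institute{}
\maketitle

\begin{abstract}
We show that bounding the call depth can make higher-order model checking exponentially harder. Our setting is that of nondeterministic Boolean programs without references and of fixed width, meaning that every method, with its types, has size at most a constant. Whether such a program can fail is known to be decidable in polynomial time. We prove that, for any large enough width, whether it can fail within call depth $k$ is NEXPTIME-complete with $k$ in unary. We classify the problem by the nesting of function types, for unary and binary $k$. Hardness persists when depth $k$ need only be distinguished from depth above any fixed polynomial in $k$. As a consequence, every translation that respects the bound, exactly or in this approximate sense, and targets a logic with satisfiability in NP needs worst-case time $2^{\Omega(k)}$. This bound is unconditional, and tight up to the constant in the exponent.
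\end{abstract}

\section{Introduction}

Bounded Model Checking~\cite{BCCZ} (BMC) inspects only those executions that stay within a given bound, in the expectation that this is cheaper than inspecting all of them. Lin and Tzevelekos~\cite{LT} bring the technique to a higher-order language, \textsc{HORef}, by bounding the depth of nested calls. They translate a program and a bound $k$ into an SMT formula that describes the $k$-bounded semantics exactly. Their formulas grow rapidly with $k$, and they reduce this growth by a points-to analysis and suggest several further optimisations.

We ask how far such optimisations can go. A natural test is the class of programs on which \emph{unbounded} higher-order model checking is efficient. If data are Boolean, there are no references, and methods and their types are small, then each function can be summarised by one of constantly many intersection types, and safety is decidable in polynomial time~\cite{Kob,TK}. One might expect that adding a depth to each summary gives an equally efficient bounded procedure. It does so for first-order programs. We prove that at higher types no efficient procedure exists.

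Table~\ref{tab} gives the classification. The \emph{width} of a program is the size of its largest method, and its \emph{rank} measures the nesting of arrows in the types of its data. Since NP differs from NEXPTIME, the last row separates bounded from unbounded model checking without any complexity assumption. At a larger fixed width, the separation survives if the bound is only respected up to a polynomial, or even up to $2^{(\log k)^2}$. It yields a tight $2^{\Omega(k)}$ lower bound on the time of BMC translations into any logic with satisfiability in NP. For deterministic programs without inputs we prove a weaker separation, namely coNP-hardness.

\begin{table}[t]
\caption{Reachability of $\fail$ in nondeterministic Boolean programs of fixed width. The upper bounds hold at every width, and the lower bounds at every large enough width. The unbounded column is known.}\label{tab}
\centering
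\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}c}
\hline
rank at most & unbounded & depth $k$, in unary & depth $k$, in binary\\
\hline
$0$ & in P & in P & in P\\
$1$ & in P & in P & EXPTIME-complete\\
$2$ & in P & PSPACE-complete & EXPSPACE-complete\\
$3,4,\dots$ & in P & NEXPTIME-complete & 2-NEXPTIME-complete\\
\hline
\end{tabular}
\end{table}

The following program shows where the hardness comes from. Here \texttt{id} is the identity on $\unit$, and \texttt{coin} is a nondeterministic Boolean.
\begin{verbatim}
  wrap t    = fun () -> t ()
  one (a,b) = if coin then (wrap a, b) else (a, wrap b)

  let (a,b) = one (one (one (id,id))) in
  let (c,d) = one (one (one (b,a))) in
  c (); d (); fail
\end{verbatim}
Every thunk here behaves like \texttt{id}, and every run fails. Suppose that $i$ of the first three coins and $j$ of the last three are true. Then \texttt{c} has $3-i+j$ wrappers and \texttt{d} has $3+i-j$, so the run has call depth $4+|i-j|$. At bound $4$, it reaches $\fail$ exactly when $i=j$. The bound has thus compared two numbers that the program has no means of inspecting, and the same types serve for numbers of any size. We develop this into an implementation of counters, from which closures build a memory of exponential size.

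Earlier lower bounds for programs without recursion draw their hardness from the number of variables or from the data theory~\cite{GY,LQ}, and there the problem with recursion is at least as hard. We know of no earlier lower bound for bounded call depth at fixed width. That a bound can raise complexity is familiar from one-counter automata with binary updates, where reachability goes from NP-complete~\cite{HKOW} to PSPACE-complete~\cite{FJ}. Closest in spirit is the recent work of Uezato~\cite{Uez}, who constructs fixed recursion schemes with hard word languages. His schemes guess the results of counter operations, and the requested output word certifies the guesses. Our programs have no output, so the stack height alone must reject wrong guesses, and the rest of the simulation must fit below that height.

Section~\ref{sec:lang} fixes the language and Section~\ref{sec:ctr} implements counters. The lower bounds follow in Section~\ref{sec:hard} and the upper bounds in Section~\ref{sec:upper}. Finally, Section~\ref{sec:det} treats programs without inputs.

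\section{The Language: Boolean \textsc{HORef}}\label{sec:lang}

We use the reference-free Boolean part of \textsc{HORef}, with a nondeterministic constant. Types and terms are given by
\begin{align*}
\theta::={}&\unit\mid\bool\mid\theta\times\theta\mid\theta\to\theta\\
M::={}&\fail\mid x\mid m\mid()\mid0\mid1\mid\coin\mid\pair{M,M}\mid\pi_iM\mid\lambda x.M\\
&\mid x\,M\mid m\,M\mid\If{M}{M}M\mid\Let{x=M}M
\end{align*}
with the usual simple typing, under which $\fail$ has every type. A \textbf{\emph{program}} $P=(M,R)$ consists of a closed main term $M$ and a finite repository $R$, which maps each method name $m$ in use to a closed abstraction. Methods may be mutually recursive, and we omit $\kw{letrec}$. We call $m\,M$ a \emph{direct call}.

\paragraph{Bounded semantics.}
Evaluation is call-by-value and left to right, $\coin$ returns $0$ or $1$, and $\fail$ aborts the program. An abstraction evaluates to a closure, and a name $m$ used as a value evaluates as $R(m)$ does. Closures play the role of the fresh method names of~\cite{LT}. A \emph{run} is a finite big-step derivation, and its \emph{outcome} is a value or $\fail$.

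A call first evaluates its argument and then opens a \emph{frame}, in which the body is evaluated. The \emph{depth} of a run of a term is the largest number of its frames that are open at once. The depth of a call counts the frame of that call. The \textbf{\emph{bug depth}} $\bd(P)$ is the least depth of a failing run of the main term, or $\infty$ if there is none.

At bound $k$, the semantics of~\cite{LT} aborts with a special result $\nil$ when a call would make $k+1$ frames open. It can therefore return $\fail$ exactly when $\bd(P)\le k$. We call this question the \emph{bounded problem}. The \emph{unbounded problem} asks whether $\bd(P)<\infty$.

The constant $\coin$ is definable in \textsc{HORef}. Initialise integer references $r,s$ from two integer inputs, and replace $\coin$ by
\[
r:={!r}+{!r};\ \If{{!s}\le{!r}}{(r:={!r}-{!s};\,1)}0 .
\]
This code makes no calls. If initially $s=2^\ell$ and $0\le r<s$, its first $\ell$ results are the binary digits of $r$, so every finite sequence of coins arises from some input. Our lower bounds thus apply to \textsc{HORef} with $+$, $-$, $\le$ and ground inputs.

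\paragraph{Width and rank.}
We measure the size of a term with all variables and subterms annotated by their types, counting each name as one symbol. We write $|P|$ for the total size of $P$. Ground types have rank $0$, and
\[
\rk(\theta\times\theta')=\max(\rk\,\theta,\rk\,\theta'),\qquad
\rk(\theta\to\theta')=1+\max(\rk\,\theta,\rk\,\theta').
\]
That nesting on both sides of an arrow matters under call-by-value was shown in~\cite{TK}.

\begin{definition}
The \textbf{width} of $(M,R)$ is the largest size of $M$ or of any $R(m)$. Its \textbf{rank} is the largest rank of the type of a variable, or of a subterm of $M$ or of a method body. The head of a direct call does not count as a subterm.
\end{definition}
Programs of rank $0$ are the first-order ones. Fixing the width leaves the number of methods unrestricted.

\paragraph{Conventions.}
We use tuple patterns, sequencing and Boolean connectives, and encode fixed finite sets by tuples of Booleans. We write $M\sqcap M'$ for $\If{\coin}{M}M'$, and a general application $M\,M'$ stands for $\Let{f=M}f\,M'$. None of these abbreviations adds frames. Logarithms are to base $2$, and $\exp_h$ and $\log_h$ are the $h$-fold iterates of $x\mapsto2^x$ and $\log$.

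For a method $f:\theta\to\theta$ and $t\ge1$, the \emph{iterator} $f^{[t]}$ is the method defined by
\[
f^{[1]}(x)=f\,x,\qquad f^{[2t]}(x)=f^{[t]}(f^{[t]}x),\qquad f^{[2t+1]}(x)=f(f^{[t]}(f^{[t]}x)).
\]
It applies $f$ exactly $t$ times. It needs at most $1+\log t$ methods, whose sizes do not depend on $t$, and at most $1+\log t$ of their frames are open at once.

\section{A Translation of Counters into Call Depth}\label{sec:ctr}

A \textbf{\emph{counter program}} may also use a ground type $\ctr$, with a constant $\mt{zero}$ and primitives $\mt{inc}$, $\mt{dec}$ and $\mt{eq}$. For a modulus $N\ge2$, these denote zero, successor, predecessor and equality on the integers modulo $N$. We write $\bd_N(Q)$ for the bug depth of a counter program $Q$ under this interpretation.

We translate $Q$ into a Boolean program $\sem Q$ whose width does not depend on $N$. The translation has two further parameters, $h\ge0$ and $u\ge1$, which set the penalty for a wrong guess. The case $h=0$ suffices for Table~\ref{tab}.

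Let $\tau_0=\unit\to\unit$ and $\tau_{i+1}=\tau_i\to\tau_i$, and put
\[
z_0=\lambda x.x:\tau_0,\qquad z_{i+1}=\lambda f.\lambda x.f(f\,x):\tau_{i+1}.
\]
For a closure $f:\tau_i$, let $Df$ be the closure $\lambda x.f(f\,x)$. A \textbf{\emph{gauge}} of \emph{level} $p$ is a closure $D^{u\cdot p}z_h$. With $B=N-1$, we represent $i\in\{0,\dots,B\}$ by a pair of gauges of levels $i$ and $B-i$. Keeping a counter together with its complement goes back to Lipton~\cite{Lip}.

The following methods create and test gauges.
\begin{align*}
\mt{dbl}(f)&=\lambda x.f(f\,x)&\mt{up}&=\mt{dbl}^{[u]}\\
\mt{one}(a,b)&=\pair{\mt{up}\,a,b}\sqcap\pair{a,\mt{up}\,b}&\mt{spread}&=\mt{one}^{[B]}\\
\mt{probe}(f)&=f\,z_{h-1}\cdots z_0\,()&\mt{flip}(a,b)&=\pair{b,a}
\end{align*}
For $h=0$, the body of $\mt{probe}$ is $f\,()$. The next four methods always return $()$, and matter only through their depth.
\begin{align*}
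\mt{check}(a,b)&=\Let{\pair{a',b'}=\mt{spread}(a,b)}\mt{probe}\,a';\ \mt{probe}\,b'\\
\mt{near}(x,y)&=\mt{check}(\mt{up}(\pi_1x),\ \pi_2y)\\
\mt{le}(x,y)&=\mt{check}(\mt{up}(\pi_1x),\ \mt{up}(\pi_2y))\\
\mt{lt}(x,y)&=\mt{check}(\mt{up}(\mt{up}(\pi_1x)),\ \mt{up}(\pi_2y))
\end{align*}
We obtain $\sem Q$ by replacing $\ctr$ with $\tau_h\times\tau_h$, and the counter operations with direct calls to these methods:
\begin{align*}
\mt{zero}()&=\pair{z_h,\ \mt{up}^{[B]}z_h}\\
\mt{eq}(x,y)&=(\mt{le}(x,y);\mt{le}(y,x);1)\sqcap(\mt{lt}(x,y);0)\sqcap(\mt{lt}(y,x);0)\\
\mt{inc}(x)&=(\mt{le}(\mt{flip}(\mt{zero}()),x);\ \mt{zero}())\\
&\qquad\sqcap(\Let{y=\mt{spread}(z_h,z_h)}\mt{lt}(x,y);\ \mt{near}(y,x);\ y)\\
\mt{dec}(x)&=\mt{flip}(\mt{inc}(\mt{flip}\,x)).
\end{align*}

\begin{theorem}[Counters]\label{thm:ctr}
Fix $h\ge0$. Given $Q$, and $N\ge2$ and $u\ge1$ in binary, $\sem Q$ can be built in polynomial time. Its width is bounded in terms of $h$ and the width of $Q$, and its rank exceeds that of $Q$ by at most $h+1$. Moreover:
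\begin{enumerate}
\item $\bd(\sem Q)\le\bd_N(Q)+\exp_h(uN)+8$;
\item if $\bd_N(Q)=\infty$, then $\bd(\sem Q)>\exp_h(uN+u)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The numbers $N$ and $u$ enter only through iterators, and $\tau_h$ has rank $h+1$. This gives the claims on time, width and rank.

Call a run \emph{honest} if every gauge passed to $\mt{probe}$ has level at most $N$. By Lemma~\ref{lem:gauge} below, every probe of a gauge returns. On gauges of levels $p,q$, the possible results of $\mt{spread}$ have levels $p+c$ and $q+B-c$, for $0\le c\le B$. Hence $\mt{check}$ has an honest run iff $\max(0,q-1)\le\min(B,N-p)$, that is, iff
\[
p\le N,\qquad q\le N,\qquad p+q\le N+1 .
\]
If $x$ and $y$ represent $i$ and $j$, we obtain:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{call}&(p,q)&\text{has an honest run iff}\\\hline
\mt{near}(x,y)&(i+1,\ B-j)&i\le j+1\\
\mt{le}(x,y)&(i+1,\ N-j)&i\le j\\
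\mt{lt}(x,y)&(i+2,\ N-j)&i<j
\end{array}
\]
So $\mt{eq}$ has an honest run, and each honest run gives the right answer. The first branch of $\mt{inc}(x)$ has an honest run iff $i=B$, and it returns a representation of $0$. In the second branch, $y$ can represent any $j\le B$, and the two tests can be completed honestly iff $j=i+1$. Finally, $\mt{flip}$ represents $i\mapsto B-i$, so honest runs of $\mt{dec}$ exist and compute $i-1$ modulo $N$.

The program $Q$ can inspect counters only through its primitives. By induction on runs, an honest run of $\sem Q$ becomes a run of $Q$ when we replace representations by their values and collapse each counter operation to one step. Conversely, every run of $Q$ arises in this way.

Consider the depth of an honest counter operation. Outside probes, the deepest chain consists of $\mt{dec}$, $\mt{inc}$, a comparison, $\mt{check}$, the iterator $\mt{spread}$, $\mt{one}$, the iterator $\mt{up}$, and $\mt{dbl}$. These are at most $8+\log B+\log u\le8+uN$ frames. The body of $\mt{probe}$ runs under at most five frames and has depth at most $\exp_h(uN)+1$. This proves~(1).

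If $Q$ cannot fail, every failing run of $\sem Q$ probes a gauge of level at least $N+1$. Its depth then exceeds $\exp_h(uN+u)$, which proves~(2).\qed
\end{proof}

The proof used the following calculation.

\begin{lemma}[Gauges]\label{lem:gauge}
For $f=D^sz_h$, the term $f\,z_{h-1}\cdots z_0\,()$ returns $()$ with depth exactly $\exp_h(s)+1$.
\end{lemma}
\begin{proof}
By induction on $s$, a call of $D^sz_i$ has depth $s+1$. It returns $()$ if $i=0$, and it maps a closure $g$ to $D^{2^s}g$ if $i\ge1$. The term makes $h+1$ calls in succession, and their depths are therefore $s+1,\,2^s+1,\dots,\exp_h(s)+1$.\qed
\end{proof}

\section{Hardness of the Bounded Problem}\label{sec:hard}

We now run Turing machines on counters. Our machines have one tape, with cells $0,1,\dots$ and the input in cells $1,\dots,n$. They start and accept with the head on cell $0$, and a step with more than one choice never moves the head. This normal form costs only a polynomial in time and a constant factor in space.

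\begin{theorem}[Hardness]\label{thm:hard}
There is a width $w$ such that all the lower bounds in Table~\ref{tab} hold for programs of width at most $w$, under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
For each of the five entries, fix a machine for a complete language of the class. Lemma~\ref{lem:tm} below maps an input $x$ of length $n$ to a counter program $Q$ of fixed width and rank at most $r$, with $\bd_N(Q)\le cN$ if $x$ is accepted and $\bd_N(Q)=\infty$ otherwise. With $N$ a suitable polynomial in $n$, it covers PSPACE for $r=1$ and NEXPTIME for $r=2$. With $N=2^{p(n)}$ for a suitable polynomial $p$, it covers EXPTIME, EXPSPACE and 2-NEXPTIME for $r=0,1,2$ respectively.

Apply Theorem~\ref{thm:ctr} with $h=0$ and $u=cN+8$, and put $k=uN+u$. Then $\sem Q$ has fixed width and rank at most $r+1$, and $\bd(\sem Q)\le k$ iff $x$ is accepted. Since $k=O(N^2)$, we can write $k$ in unary in the first two cases and in binary in the other three.\qed
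\end{proof}

Theorem~\ref{thm:hard} rests on the first of the next two lemmas, and we use the second for approximation. Both are proved in Appendix~\ref{app:tm}. They adapt Jones's technique of counting with higher-order functions~\cite{Jon} (see~\cite{KS} for its nondeterministic version). The additional point here is that the call depth stays linear in the modulus.

\begin{lemma}[Machines]\label{lem:tm}
Fix a machine and $r\in\{0,1,2\}$, with the machine deterministic if $r=0$. There are an integer $c$ and a polynomial-time map from inputs $x$ to counter programs $Q$, of fixed width and rank at most $r$, with the following property. Let $N\ge|x|+2$, and let $(T,S)$ be
\[
(N-1,\,N)\ \text{if }r=0,\qquad(2^{N-1},\,N)\ \text{if }r=1,\qquad(2^{N-1},\,2^N)\ \text{if }r=2 .
\]
Suppose that all computations on $x$ halt within $T$ steps and stay in the first $S$ cells. Then $\bd_N(Q)\le cN$ if $x$ is accepted, and $\bd_N(Q)=\infty$ otherwise.
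\end{lemma}

\begin{lemma}[Smaller counters]\label{lem:small}
Given a counter program $Q$ and $N\ge2$, let $N'=\max(2,\lceil\log N\rceil)$. We can build in polynomial time a counter program $Q'$, of width bounded in terms of that of $Q$, which can fail modulo $N'$ iff $Q$ can fail modulo $N$. Moreover, $\bd_{N'}(Q')\le\bd_N(Q)+O(N')$.
\end{lemma}

\paragraph{Approximate bounds.}
The reduction above distinguishes depths that are very close. An optimised translation might count depth loosely, for instance after inlining some methods. We show that this does not help. For $h\ge1$ and large enough $k$, define
\[
g_h(k)=\exp_h(1+\log_hk).
\]
Thus $g_1(k)=2k$, $g_2(k)=k^2$, and $g_3(k)=2^{(\log k)^2}$ eventually exceeds every polynomial.

\begin{theorem}[Gap]\label{thm:gap}
Let $h\ge1$ and $L\in\mathrm{NTIME}(2^{O(n)})$. There are constants $w,C$ and a polynomial-time map from words $x$ to programs $P_x$ of width at most $w$ such that, for all long enough $x$ and $k=C|x|$,
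\[
x\in L\implies\bd(P_x)\le k,\qquad\quad x\notin L\implies\bd(P_x)>g_h(k).
\]
In particular, at a fixed width depending on $h$, distinguishing $\bd(P)\le k$ from $\bd(P)>g_h(k)$ is NEXPTIME-hard with $k$ in unary.
\end{theorem}
\begin{proof}
Let $n=|x|$. Apply Lemma~\ref{lem:tm} with $r=2$ and a modulus in $O(n)$, and then apply Lemma~\ref{lem:small} $h+1$ times. We obtain a counter program $Q$ of fixed width and a modulus $N=O(\log_{h+1}n)$, such that $\bd_N(Q)$ is $O(n)$ if $x\in L$ and $\infty$ otherwise. Choose $C$ so that $\bd_N(Q)+8\le k/2$ in the first case. Let $P_x=\sem Q$ with parameters $h$, $N$ and
\[
u=\lfloor\log_h(k/2)/N\rfloor .
\]
Since $N^2=o(\log_hn)$, we have $u\ge N+2$ for large $n$.

We have $\exp_h(uN)\le k/2$, so Theorem~\ref{thm:ctr}(1) gives the first implication. For large $n$ we also have
\[
uN+u\ \ge\ (u+1)N+2\ >\ \log_h(k/2)+2\ \ge\ \log_hk+1,
\]
so Theorem~\ref{thm:ctr}(2) gives the second. Finally, $\mathrm{NTIME}(2^{O(n)})$ contains a NEXPTIME-complete language, by padding.\qed
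\end{proof}

\begin{corollary}[Translations]\label{cor:trans}
Fix $h\ge1$ and a logic whose satisfiability problem is in NP. There are $w$ and $\varepsilon>0$ such that no algorithm running in time $2^{\varepsilon k}|P|^{O(1)}$ maps all programs $P$ of width at most $w$, and all large bounds $k$, to formulas that are satisfiable when $\bd(P)\le k$ and unsatisfiable when $\bd(P)>g_h(k)$.
\end{corollary}
\begin{proof}
The nondeterministic time hierarchy theorem~\cite{SFM} gives a language $L\in\mathrm{NTIME}(2^{2n})\setminus\mathrm{NTIME}(2^n)$. Take $w$ and $C$ from Theorem~\ref{thm:gap}. Suppose that satisfiability of formulas of size $s$ takes nondeterministic time $O(s^e)$, with $e\ge1$. Translating $(P_x,Cn)$ and testing the result would decide $L$ in nondeterministic time $2^{\varepsilon eCn}n^{O(1)}$. This is impossible for $\varepsilon<1/(eC)$.\qed
\end{proof}

The corollary covers propositional logic and quantifier-free linear arithmetic with arrays and uninterpreted functions. It applies in particular to exact translations, which are the ones specified by the soundness theorem of~\cite{LT}.

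\section{A Summary Analysis for Closures}\label{sec:upper}

Unbounded higher-order model checkers summarise a closure by the pairs of arguments and outcomes that it admits~\cite{Kob,TK}. We obtain our upper bounds by attaching a depth to each pair.

Fix $k$. The set $[\theta]$ of \textbf{\emph{summaries}} of type $\theta$ is the set of values of $\theta$ when $\theta$ is ground, and $[\theta\times\theta']=[\theta]\times[\theta']$. The set $[\theta\to\theta']$ consists of all \emph{tables}
\[
t:[\theta]\times([\theta']\cup\{\fail\})\longrightarrow\{1,\dots,k,\infty\}.
\]
A judgement has the form $E\vdash_jM:o$. Here $M$ is a subterm of the program, $E$ gives summaries to the variables in scope, $0\le j\le k$, and $o$ is a summary or $\fail$.

The rules for variables, constants, $\coin$, $\fail$, pairs, projections, $\kw{let}$, conditionals, and calls whose argument fails are the evaluation rules, with summaries in place of values and the same $j$ throughout. The remaining rules are
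\begin{gather*}
\frac{E,x:a\vdash_{t(a,o)-1}M:o\quad\text{for all $(a,o)$ with }t(a,o)<\infty}{E\vdash_j\lambda x.M:t}\\[1ex]
\frac{E\vdash_jM:a\qquad E(x)(a,o)\le j}{E\vdash_jx\,M:o}\qquad\quad
\frac{E\vdash_jM:a\qquad y:a\vdash_{j-1}M':o}{E\vdash_jm\,M:o}
\end{gather*}
where $a$ is a summary and, in the last rule, $j\ge1$ and $R(m)=\lambda y.M'$. A name $m$ used as a value is treated as the abstraction $R(m)$ in the empty environment.

\begin{theorem}[Upper bounds]\label{thm:upper}
At every fixed width, the upper bounds in Table~\ref{tab} hold. Moreover, a propositional formula that is satisfiable iff $\bd(P)\le k$ can be built in time $2^{O(k)}|P|^{O(1)}$.
\end{theorem}
\begin{proof}
Let $w$ be the width, on which all implicit constants may depend. Each frame makes at most $w$ calls, so a run of depth at most $k$ has $2^{O(k)}$ steps. We can guess and execute it, storing closures by pointers, in nondeterministic time $2^{O(k)}|P|^{O(1)}$. This gives both bounded entries of the last row, and the Cook--Levin theorem gives the formula.

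At rank $0$, let $X_j$ be the set of triples $(m,a,o)$ such that a call of $m$ on $a$ can have outcome $o$ within depth $j$. These sets increase with $j$ and have $O(|P|)$ elements. Also, $X_{j+1}$ is computed from $X_j$ by one polynomial-time map that does not depend on $j$. The sequence therefore stabilises after $O(|P|)$ rounds, and we can evaluate the main term using $X_k$ however large $k$ is.

At ranks $1$ and $2$ we decide derivability, using Lemma~\ref{lem:sum} below. At rank $1$, a table has $O(1)$ entries. There are then $|P|(k+2)^{O(1)}$ judgements and rule instances, and saturation takes time polynomial in $|P|$ and $k$.

At rank $2$, a table has $(k+2)^{O(1)}$ entries. Hence a rule instance, with all its premises, has size polynomial in $|P|$ and $k$. By Lemma~\ref{lem:height}, it suffices to search for derivations of height $O((k+1)^3)$. Depth-first search does so in space polynomial in $|P|$ and $k$.

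For the unbounded problem, erase the indices $j$ and let table entries record only whether they are finite. The proof of Lemma~\ref{lem:sum} applies with all depths erased. There are now $O(|P|)$ judgements and rule instances, and saturation recovers the known polynomial bound.\qed
\end{proof}

The two lemmas used above are proved in Appendix~\ref{app:sum}.

\begin{lemma}[Adequacy]\label{lem:sum}
For $P=(M,R)$, we have $\bd(P)\le k$ iff $\vdash_kM:\fail$ is derivable.
\end{lemma}

\begin{lemma}[Height]\label{lem:height}
If $P=(M,R)$ has width $w$ and rank at most $2$, and $\bd(P)\le k$, then $\vdash_kM:\fail$ has a derivation of height $O(w(k+1)^3)$.
\end{lemma}

The height bound does not follow from the indices $j$. A closure can be returned and then called from a shallower frame, so the rule for abstractions may increase~$j$.

\section{Programs without Inputs}\label{sec:det}

Our counters need nondeterminism. We finally show that the bound causes hardness even without it. The result also concerns the second query of the procedure in~\cite{LT}, which tests for $\nil$ to decide whether the bound must be increased.

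\begin{theorem}[Deterministic hardness]\label{thm:det}
There is a width $w$ for which the following problem is NP-hard. Given $k$ in unary, and a program of width at most $w$ and rank at most $3$ without recursion, Booleans, $\coin$ or $\fail$, decide whether it returns $\nil$ at bound $k$. Consequently, the bounded problem with unary $k$ is coNP-hard at a fixed width for programs without $\coin$.
\end{theorem}
\begin{proof}
Take a 3-CNF formula with $n\ge1$ variables and $q\ge1$ clauses. Number the two literals of variable $i$ by $2i-1$ and $2i$, and let clause $j$ consist of $\ell_{j1},\ell_{j2},\ell_{j3}$. Put $L=2n+1$ and $u=cqn$, for a constant $c$ chosen below. Define
\[
\mt{wrap}(t)=\lambda x.t\,x\quad(t:\tau_0),\qquad W_a=\mt{wrap}^{[ua]},\qquad\mt{app}(f,t)=\pair{f,f\,t}.
\]
We represent a set of literals by a closure $F:\tau_1\times\tau_0\to\unit$, which calls $\mt{lit}_s$ for each of its members $s$. For all literals $s,\ell$, and all $i\le n$ and $j\le q$, let
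\begin{align*}
\mt{lit}_s(f,t)&=\Let{t'=W_{L^2-s^2}(\pi_2(\mt{app}^{[s]}(f,t)))}t'\,()\\
\mt{add}_s(F)&=\lambda\pair{f,t}.\ \mt{lit}_s(f,t);\ F(f,t)\\
\mt{ask}_\ell(F,t)&=F(\lambda t'.W_{2\ell}\,t',\ W_{L^2-\ell^2}\,t)\\
\mt{cl}_j(F)&=\Let{t=\lambda x.\mt{cl}_{j+1}F}\mt{ask}_{\ell_{j1}}(F,t);\ \mt{ask}_{\ell_{j2}}(F,t);\ \mt{ask}_{\ell_{j3}}(F,t)\\
\mt{var}_i(F)&=\mt{var}_{i+1}(\mt{add}_{2i-1}F);\ \mt{var}_{i+1}(\mt{add}_{2i}F),
\end{align*}
with $\mt{cl}_{q+1}(F)=()$ and $\mt{var}_{n+1}(F)=\mt{cl}_1F$. The main term is $\mt{var}_1(\lambda\pair{f,t}.())$. This program has polynomial size, fixed width and rank $3$. It calls $\mt{cl}_1$ once for each assignment, with $F$ representing the true literals.

For each true literal $s$, the call $\mt{ask}_\ell(F,t)$ runs $t$ under
\[
u(L^2-\ell^2)+2u\ell s+u(L^2-s^2)=u\bigl(2L^2-(s-\ell)^2\bigr)
\]
\emph{wrapper frames}, by which we mean calls of closures returned by $\mt{wrap}$. This number equals $2uL^2$ if $s=\ell$, and is smaller by at least $u$ otherwise.

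At any moment, the stack starts with at most $n+1$ frames of the methods $\mt{var}_i$. It continues with one group for each clause $j$ in an initial segment of the clauses. A group consists of $\mt{cl}_j$, some $\mt{ask}_\ell$ with $\ell$ in clause $j$, at most $n+1$ frames of $F$, some $\mt{lit}_s$ with $s$ true, the wrapper frames for $(s,\ell)$, and $t$. The last group may be incomplete, and $O(\log(uL))$ further frames may be building a closure. So the stack has at most $(q+1)(n+5)+O(\log(uL))$ frames other than wrapper frames. We choose $c$ so that this is at most $u$.

Let $k=2uL^2q$. If the formula is satisfiable, some stack has $q$ complete groups with $s=\ell$ in each, and it has more than $k$ frames. Otherwise, every stack has a group with $s\ne\ell$, or has no wrapper frames for some clause. It then has at most $k-u$ wrapper frames, and at most $k$ frames in all. Thus $\nil$ is returned iff the formula is satisfiable. For the last claim, append $\fail$ to the main term.\qed
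\end{proof}

\paragraph{Comparison with unbounded tools.}
Lin and Tzevelekos compare their prototype with \textsc{MoCHi}, which abstracts its input to a nondeterministic higher-order Boolean program and checks that program without a bound~\cite{KSU}. They also report the least bound at which each of their bugs appears. On Boolean programs of fixed width, the check that \textsc{MoCHi} needs can be done in polynomial time, whereas the least bound is NEXPTIME-hard even to approximate in the sense of Theorem~\ref{thm:gap}. These are worst-case statements, and they are compatible with BMC being fast at the small bounds of those experiments. They show that a translation which finds all bugs of depth $k$ in time $2^{o(k)}|P|^{O(1)}$ at every fixed width must, for every $h$, sometimes report failure when there is no bug within depth $g_h(k)$.

We do not know whether distinguishing depth $k$ from depth above $2^k$ is still hard at fixed width. The exact complexity of the problem in Theorem~\ref{thm:det}, which lies in EXPTIME, also remains open.

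\begin{thebibliography}{99}
\bibitem{BCCZ} Biere, A., Cimatti, A., Clarke, E.M., Zhu, Y.: Symbolic model checking without BDDs. In: TACAS (1999)
\bibitem{FJ} Fearnley, J., Jurdzi\'nski, M.: Reachability in two-clock timed automata is PSPACE-complete. Inf. Comput. 243 (2015)
\bibitem{GY} Godefroid, P., Yannakakis, M.: Analysis of Boolean programs. In: TACAS (2013)
\bibitem{HKOW} Haase, C., Kreutzer, S., Ouaknine, J., Worrell, J.: Reachability in succinct and parametric one-counter automata. In: CONCUR (2009)
\bibitem{Jon} Jones, N.D.: The expressive power of higher-order types or, life without CONS. J. Funct. Program. 11(1) (2001)
\bibitem{Kob} Kobayashi, N.: Model checking higher-order programs. J. ACM 60(3) (2013)
\bibitem{KSU} Kobayashi, N., Sato, R., Unno, H.: Predicate abstraction and CEGAR for higher-order model checking. In: PLDI (2011)
\bibitem{KS} Kop, C., Simonsen, J.G.: The power of non-determinism in higher-order implicit complexity. In: ESOP (2017). arXiv:1701.05382
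\bibitem{LQ} Lal, A., Qadeer, S.: Reachability modulo theories. In: Reachability Problems (2013)
\bibitem{LT} Lin, Y.-Y., Tzevelekos, N.: Higher-order bounded model checking. arXiv:1804.01836 (2018)
\bibitem{Lip} Lipton, R.J.: The reachability problem requires exponential space. Technical report, Yale University (1976)
\bibitem{SFM} Seiferas, J.I., Fischer, M.J., Meyer, A.R.: Separating nondeterministic time complexity classes. J. ACM 25(1) (1978)
\bibitem{TK} Tsukada, T., Kobayashi, N.: Complexity of model-checking call-by-value programs. In: FoSSaCS (2014)
\bibitem{Uez} Uezato, Y.: Unsafe higher-order recursion schemes can generate non-context-sensitive word languages. arXiv:2612.15314 (2026)
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:tm} and~\ref{lem:small}}\label{app:tm}

In counter programs we write $0$, $i+1$, $i-1$ and $i=j$ for the primitives, and $\mt{top}$ for $\mt{dec}(\mt{zero})$, which denotes $N-1$. We first define three groups of methods. Their code does not depend on $N$.

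\paragraph{Tabulation over counters.}
Let $A$ be a fixed finite set. For $f:\ctr\to A$, let $\mt{tab}(f)=\mt{tb}(f,\mt{top})$, where
\begin{align*}
\mt{tb}(f,i)={}&\Let{a=f\,i}\If{i=0}{\lambda p.a}\\
&\quad\Let{t=\mt{tb}(f,i-1)}\lambda p.\,\If{p=i}{a}t\,p .
\end{align*}
This calls $f$ once on each counter value, under at most $N+1$ frames. It returns a deterministic closure that replays the results with depth at most $N$, and that never calls $f$. The code has rank $1$.

\paragraph{Vectors.}
A \emph{vector} is a closure of type $\kw{vec}=\ctr\to\bool$ whose calls return deterministically, with depth at most $N+1$. The vector $v$ represents $\sum_{i<N}v(i)2^i$. Define
\begin{align*}
\mt{vzero}&=\lambda i.0\\
\mt{all}(v,b,i)&=\If{i=0}{1}(v(i-1)=b)\wedge\mt{all}(v,b,i-1)\\
\mt{vinc}(v)&=\mt{tab}(\lambda i.\ v(i)\ \kw{xor}\ \mt{all}(v,1,i))\\
\mt{vdec}(v)&=\mt{tab}(\lambda i.\ v(i)\ \kw{xor}\ \mt{all}(v,0,i))\\
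\mt{same}(v,v',i)&=(v(i)=v'(i))\wedge(\If{i=0}{1}\mt{same}(v,v',i-1))
\end{align*}
and $\mt{veq}(v,v')=\mt{same}(v,v',\mt{top})$. Incrementing flips a bit exactly when all lower bits are $1$, and decrementing flips it exactly when they are all $0$. So these methods implement the counter operations modulo $2^N$, with depth $O(N)$. The results of $\mt{vinc}$ and $\mt{vdec}$ come from $\mt{tab}$, and are therefore vectors again.

\paragraph{Tabulation over vectors.}
For $f:\kw{vec}\to A$, let $\mt{vtab}(f)=\mt{tr}(f,\mt{top},\mt{vzero})$, where
\begin{align*}
\mt{tr}(f,i,v)={}&\Let{t_0=\mt{br}(f,i,v)}\\
&\Let{t_1=\mt{br}(f,i,\lambda j.\,\If{j=i}{1}v\,j)}\\
&\lambda p.\,\If{p\,i}{t_1\,p}t_0\,p\\
\mt{br}(f,i,v)={}&\If{i=0}{(\Let{a=f\,v}\lambda p.a)}\mt{tr}(f,i-1,v).
\end{align*}
In each call $\mt{tr}(f,i,v)$, the bits $0,\dots,i$ of $v$ are zero. By induction on $i$, this call applies $f$ once for each setting of those bits, and returns a decision tree on those bits that stores the results. Each argument of $f$ is $\mt{vzero}$ with at most $N$ updates, and so is a vector. Thus $\mt{vtab}$ calls $f$ once on each number below $2^N$, under $O(N)$ frames. The returned closure replays the results on any vector with depth at most $2N+2$, and never calls $f$. The code has rank $2$.

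\begin{proof}[of Lemma~\ref{lem:tm}]
Write a configuration as a \emph{row} of $S$ symbols from a finite alphabet $\Gamma$, with the state attached to the scanned cell. Let halted configurations repeat. Since choices do not move the head, there is a fixed map $\Delta$ from $\Gamma^3$ to nonempty subsets of $\Gamma$ such that the successors of a reachable row $\rho$ are exactly the rows $\rho'$ with
\[
\rho'(p)\in\Delta(\rho(p-1),\rho(p),\rho(p+1))\quad\text{for all }p.
\]
We may read positions modulo $S$, because the head never crosses either end. For a deterministic machine, we take $\Delta$ single-valued. Let $\mt{rule}$ be a method of fixed size that returns any element of $\Delta(a,b,c)$.

Let $n=|x|$, and let the initial row be $\gamma_0\cdots\gamma_n$ followed by blanks. It is computed by $\mt{init}_0$, where $\mt{init}_{n+1}$ returns a blank and, for $j\le n$,
\[
\mt{init}_j(p)=\If{p=0}{\gamma_j}\mt{init}_{j+1}(p-1).
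\]
These are the only methods that depend on $x$. Each has fixed size, and together they open at most $n+2\le N$ nested frames of their own.

For $r=0$, define
\begin{align*}
\mt{cell}(t,p)={}&\If{t=0}{\mt{init}_0\,p}\\
&\quad\mt{rule}(\mt{cell}(t-1,p-1),\ \mt{cell}(t-1,p),\ \mt{cell}(t-1,p+1)).
\end{align*}
As the machine is deterministic, this is the symbol in cell $p$ at time $t$. The main term fails iff $\mt{cell}(\mt{top},0)$ carries an accepting state. The program has rank $0$ and depth $O(N)$.

For $r=1$, rows are closures of type $\ctr\to\Gamma$. Define
\begin{align*}
\mt{run}(i,\rho)={}&\kw{if}\ i=0\ \kw{then}\ \mt{tab}(\lambda p.\,\mt{rule}(\rho(p-1),\rho(p),\rho(p+1)))\\
&\kw{else}\ \mt{run}(i-1,\mt{run}(i-1,\rho)).
\end{align*}
For $r=2$ we use the same code with vectors as positions $p$. That is, $\mt{vtab}$ replaces $\mt{tab}$, and the operations on positions, here and in $\mt{init}_j$, are the vector operations. The index $i$ remains a counter. In both cases the program has rank $r$.

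Tabulation makes one choice for each position and stores it. Hence, by induction on $i$, the possible results of $\mt{run}(i,\rho)$ represent exactly the rows reachable from $\rho$ in $2^i$ steps. The main term computes $\mt{run}(\mt{top},\lambda p.\mt{init}_0\,p)$, and fails iff position $0$ of the result carries an accepting state. So it can fail iff $x$ is accepted.

Every row passed to or returned by $\mt{run}$ is the initial row or a result of tabulation. A lookup therefore has depth $O(N)$, however many steps have been simulated. A stack holds at most $N$ frames of $\mt{run}$, then $O(N)$ frames of one tabulation, and then the frames of one lookup, one operation on positions, or one call of $\mt{rule}$. Every run thus has depth $O(N)$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:small}]
Over counters modulo $N'$, vectors represent all numbers below $2^{N'}\ge N$. In $Q$, replace $\ctr$ by $\kw{vec}$, $\mt{zero}$ by $\mt{vzero}$, and $\mt{eq}$ by $\mt{veq}$. Write $\mt{last}$ for the term $\mt{vinc}^{[N-1]}\,\mt{vzero}$. Replace $\mt{inc}$ and $\mt{dec}$ by methods that map $v$ to
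\[
\If{\mt{veq}(v,\mt{last})}{\mt{vzero}}\mt{vinc}\,v
\]
and to
\[
\If{\mt{veq}(v,\mt{vzero})}{\mt{last}}\mt{vdec}\,v
\]
respectively. These methods implement the operations modulo $N$ deterministically, with depth $O(N'+\log N)=O(N')$. The runs of the resulting program $Q'$ therefore correspond to those of $Q$, with $O(N')$ extra depth. We have added $O(\log N)$ methods of fixed size, and enlarged the old ones by a constant factor.\qed
\end{proof}

\section{Proofs of Lemmas~\ref{lem:sum} and~\ref{lem:height}}\label{app:sum}

\begin{proof}[of Lemma~\ref{lem:sum}]
For the direction from derivations to runs, we define by induction on types when a value \emph{meets} a summary. A ground value meets itself, as does $\fail$, and pairs are treated componentwise. A closure meets $t$ if, whenever $t(a,o)<\infty$ and $v$ meets $a$, its call on $v$ has a run of depth at most $t(a,o)$ whose outcome meets $o$.

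We claim that if $E\vdash_jM':o$ is derivable and an environment $e$ meets $E$, then $M'$ has a run in $e$, of depth at most $j$, whose outcome meets $o$. We argue by induction on the derivation. For an abstraction, the inductive hypotheses for the premises say that the new closure meets $t$. For a call $x\,M''$ whose argument returns, we use the hypothesis for the argument and the fact that $e(x)$ meets $E(x)$. For a direct call, the body has depth at most $j-1$, so the call has depth at most $j$. All other rules mirror evaluation. The claim, applied to $\vdash_kM:\fail$, gives $\bd(P)\le k$.

Conversely, fix a failing run of depth at most $k$. We regard closures created at different nodes of the run as distinct. Give each value $v$ of the run a summary $\beta(v)$, by induction on its type. The map $\beta$ is the identity on ground values and on $\fail$, and acts componentwise on pairs. For a closure $f$, let $\beta(f)(a,o)$ be the least depth of a call of $f$ in this run whose argument has summary $a$ and whose outcome has summary $o$. If there is no such call, the entry is $\infty$.

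Suppose that a node of the run evaluates $M'$ in $e$ to the outcome $\chi$, with depth at most $j\le k$. We derive $\beta(e)\vdash_jM':\beta(\chi)$ by induction on nodes, from the last one started to the first.
\begin{itemize}
\item If the node creates a closure $f$, each finite entry $\beta(f)(a,o)$ is attained by some call of $f$. The body of that call starts later and has depth $\beta(f)(a,o)-1$, so it provides the required premise.
\item If the node calls a closure $f$, the premise for the argument comes from a child node. The side condition holds because this very call is among those defining $\beta(f)$.
\item In every other case, all premises come from children of the node.
\end{itemize}
At the root we obtain $\vdash_kM:\fail$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:height}]
We bound the height of the derivation just built from a run. Treat the evaluation of the main term as an extra, outermost frame $\varphi_0$. A branch of the derivation visits frames $\varphi_0,\varphi_1,\dots$, with at most $w$ judgements in each. The frame $\varphi_{i+1}$ is either a direct call made by $\varphi_i$, or a call of a closure created by $\varphi_i$.

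A call of a closure whose type has rank $r$ is an \emph{$r$-frame}, so $r\in\{1,2\}$. A frame is \emph{inside} $\varphi$ if it is $\varphi$ or is opened while $\varphi$ is open. The \emph{box} of a frame is the innermost $1$-frame that it is inside, or $\varphi_0$ if there is none.

The outcome of a $1$-frame contains no closure, and there is no store. So a closure created inside a $1$-frame can only be called inside it. It follows that the box of $\varphi_{i+1}$ is inside the box of $\varphi_i$. Since the run has depth at most $k$, the branch splits into at most $k+1$ \emph{segments}, each with a constant box. A $1$-frame is its own box, and so can only be the first frame of a segment.

Let $\varphi$ and $\varphi'$ be successive $2$-frames in a segment with box $\psi$. Only direct calls lie between them on the branch, so the closure $f$ called by $\varphi'$ was created inside $\varphi$. We claim that $\varphi'$ is inside $\varphi$.

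Suppose instead that $\varphi$ returns before $\varphi'$ is opened. Define \emph{clean} values inductively. Values of rank at most $1$ are clean, and so are pairs of clean values. A closure of rank $2$ is clean if it was not created inside $\varphi$ and all values in its environment are clean. In particular, $f$ is not clean.

When $\varphi$ returns, its result has rank at most $1$, and all other values held by open frames were created before $\varphi$ was opened. All these values are clean. From then on, evaluation in frames with box $\psi$ handles only clean values:
\begin{itemize}
\item constants, variables, pairing, projection and binding preserve cleanliness;
\item a new closure is created outside $\varphi$, in a clean environment;
\item a direct call, or a call of a clean closure of rank $2$, starts in a clean environment;
\item a call of a closure of rank $1$ opens a different box, and its outcome contains no closure.
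\end{itemize}
The caller of $\varphi'$ has box $\psi$, so it cannot call $f$. This contradiction proves the claim.

The $2$-frames of a segment are therefore strictly nested, and there are at most $k$ of them. Consecutive direct calls on the branch are strictly nested too, so at most $k$ of them occur in a row. Each segment thus has $O((k+1)^2)$ frames, and the branch has $O(w(k+1)^3)$ judgements.\qed
\end{proof}

\end{document}
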